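# Towards Understanding Surrogate Losses for Generalized Category Discovery: A Cubic Law for Comparing $m$ Nodes at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Category Discovery (GCD) is scored by matching all predicted clusters to all new classes, but its surrogate losses compare nodes two at a time. We ask how many nodes a loss must compare at once to reflect that score. With $k$ new classes, exact faithfulness requires $k$ nodes. Our main result is that near-faithfulness costs far less: comparing $m$ nodes at a time loses

$$\Theta\big((\log m)^2/m^3\big)$$

of the optimal HRScore in the worst case. The upper bound holds for every distribution and every $k$, and an explicit loss and decoder attain it. The lower bound, logarithms included, holds for every method of this order once $k\ge 6m$. The same rate gives the posterior margin above which the new classes are partitioned exactly. For pairwise losses, this critical margin is $1/3$.

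## 1. Introduction

GCD (Vaze et al., 2022) asks a model to classify samples from old classes and to cluster samples from new ones. Deng et al. (2025) brought the task to graphs and gave it two formal descriptions. One is a family of rectified metrics, summarized by the HRScore. The other is a surrogate loss, their Eq. (5), which attracts pairs from the same new class and repels pairs from different ones. They present this loss as a faithful proxy for performance and build their theory on it.

The two descriptions use new-class labels differently. The metric solves a global assignment problem, whereas the loss only learns whether two labels agree. This raises a question about every loss of this kind.

***Question 1: How many nodes must a loss compare at once to reflect GCD performance, and how much is lost by comparing fewer?***

Earlier theory gives conditions under which comparisons identify the classes. Pairs suffice for two classes (Bao et al., 2022) and under anchor-type assumptions (Nguyen et al., 2023). Without assumptions, identifying a $k$-component mixture takes groups of $2k-1$ samples (Rabani et al., 2014; Vandermeulen & Scott, 2019). We study the accuracy that remains attainable when identification fails. **Our main contributions are:**

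1. We determine the worst-case regret of $m$-wise losses up to absolute constants when $k\ge6m$, with an upper bound independent of $k$ (Theorem 3.1).
2. We show that the regret vanishes exactly when $m\ge k$ (Proposition 3.2). In particular, Eq. (5) of Deng et al. is unfaithful with three new classes.
3. We find the critical margin for recovering the partition of the new classes (Theorem 3.5).
4. We give a loss and a cluster-merging decoder that attain the optimal rate (Sec. 4).

## 2. GCD Preliminaries

### 2.1. Problem Formulation

As in Deng et al. (2025), we work with the population distribution $p$ of an embedding $z$ and a label $y\in\mathcal L\cup\mathcal U$. The old classes $\mathcal L$ and the $k=|\mathcal U|$ new classes both have positive total probability. Write $\eta_c(z)=p(y=c\mid z)$. Let $\nu$ be the law of $z$ given $y\in\mathcal U$, and let $\bar\eta_u(z)=p(y=u\mid z,y\in\mathcal U)$.

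A *rule* is a possibly randomized map $g$ from embeddings to $\mathcal L\cup\mathcal U$. Its Old RACC and New RACC are

$$\mathrm{Old}_p(g)=\Pr(g(z)=y\mid y\in\mathcal L),\qquad \mathrm{New}_p(g)=\max_{\tau}\Pr(g(z)=\tau(y)\mid y\in\mathcal U),$$

where $\tau$ ranges over permutations of $\mathcal U$. The HRScore $\mathrm{HR}_p(g)$ is their harmonic mean. The *regret* of $g$ is $\max_{g'}\mathrm{HR}_p(g')-\mathrm{HR}_p(g)$. The maximum exists because randomized rules form a weak\* compact set.

### 2.2. The Order of a Surrogate Loss

Given their embeddings, $j$ independent nodes share one new class with probability

$$M_j^\eta(z_1,\dots,z_j)=\sum_{u\in\mathcal U}\prod_{i=1}^j\eta_u(z_i).$$

**Definition 2.1.** Write $p\sim_m p'$ if $p$ and $p'$ have the same law of $z$ and, almost everywhere, the same old-class posteriors and the same $M_1,\dots,M_m$. A *method* maps a distribution to a possibly random choice of rule. A loss or method has *order $m$* if it is unchanged when $p$ is replaced by any $p'\sim_m p$.

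Equivalently, it sees the law of $m$ independent nodes, with old labels shown and new labels reduced to their pattern of equalities. Indeed, Möbius inversion expresses each pattern probability through products of old posteriors and the $M_j$.

Minimizing an order-$m$ loss, and then post-processing with unlabeled data and old labels, is an order-$m$ method. Define

$$R(m,k)=\inf_{\text{order-}m\text{ methods}}\ \sup_p\ \mathbb E[\text{regret}].$$

Eq. (5) of Deng et al. has order 2 on class-balanced distributions, which their theory assumes. With discrepancy $d$ and repulsion weight $\alpha$, its clustering term equals

$$\iint d(h(z),h(z'))\,\big[(k+\alpha)\langle\bar\eta(z),\bar\eta(z')\rangle-\alpha\big]\,d\nu(z)\,d\nu(z'),$$

and its other terms have order 1. All our lower bounds use class-balanced distributions.

## 3. Understand Low-Order GCD Losses

### 3.1. The Cubic Law

All implied constants in this paper are absolute.

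**Theorem 3.1** (The Cubic Law). *Let $m\ge2$. For any number of old classes,*

$$R(m,k)=O\!\left(\frac{\log^2m}{m^3}\right)\ \text{ for all }k,\qquad R(m,k)=\Omega\!\left(\frac{\log^2m}{m^3}\right)\ \text{ for }k\ge6m.$$

**Proposition 3.2.** *If $m\ge k$, then $R(m,k)=0$. If $m<k$, then $R(m,k)\ge\frac12(2m+1)^{-3}$.*

**Implications of Theorem 3.1**

*Remark 3.3.* To guarantee regret at most $\epsilon$ for every number of new classes, order $\Theta(\epsilon^{-1/3}\log^{2/3}(1/\epsilon))$ is necessary and sufficient. No balance, separation or rank condition is needed.

*Remark 3.4.* The exponent has a simple intuition. Suppose the largest posterior probability is $x$. Chebyshev polynomials of degree $m$ locate it to within about $x\log^2m/m^2$. But only $O(1/x)$ labels have probability comparable to $x$, so for $x\gg1/m$ a polynomial can afford a root at each competitor. The hardest case is therefore $x\asymp1/m$.

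### 3.2. An Illustrative Example

Place each old class at its own point. Put three new classes on six equally likely points with these posteriors:

| | $z_1$ | $z_2$ | $z_3$ | $z_4$ | $z_5$ | $z_6$ |
|---|---|---|---|---|---|---|
| $u_1$ | 2/3 | 2/3 | 1/3 | 0 | 0 | 1/3 |
| $u_2$ | 0 | 1/3 | 2/3 | 2/3 | 1/3 | 0 |
| $u_3$ | 1/3 | 0 | 0 | 1/3 | 2/3 | 2/3 |

The partition $\{z_1,z_2\},\{z_3,z_4\},\{z_5,z_6\}$ is optimal, with New RACC $2/3$ and HRScore $4/5$. Its cyclic shift $\{z_2,z_3\},\{z_4,z_5\},\{z_6,z_1\}$ has New RACC $1/2$ and HRScore $2/3$.

The shift preserves every inner product between columns. Hence Eq. (5) of Deng et al. gives the two classifiers the same loss, whatever its discrepancy and weights.

### 3.3. The Critical Margin

Say that $p$ has *margin $\Delta$* if the largest entry of $\bar\eta(z)$ exceeds the others by at least $\Delta$ for $\nu$-almost every $z$. The *Bayes partition* groups points by this largest entry. Let $\Delta^*(m,k)$ be the supremum of those $\Delta$ for which two margin-$\Delta$ distributions $p\sim_m p'$ can have different Bayes partitions.

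**Theorem 3.5.** *For every $k\ge3$, $\Delta^*(2,k)=1/3$. For $m\ge2$ and $k\ge6m$, $\Delta^*(m,k)=\Theta(\log^2m/m^3)$, and the upper bound holds for all $k$.*

### 3.4. Main Takeaway: Two Lessons

**Lesson 1**: *When new classes overlap, even exact pairwise supervision can leave a constant regret.*

**Lesson 2**: *The order needed for a given tolerance is bounded in terms of that tolerance alone.*

## 4. Proposed Loss and Decoder

**The loss.** For a soft classifier $h$ and independent samples $(z_i,y_i)$, let

$$L_m(h)=\mathbb E\sum_{l\in\mathcal L}\big(h_l(z_1)-\mathbf 1\{y_1=l\}\big)^2+\sum_{j=2}^m\mathbb E\big(M_j^h(z_1,\dots,z_j)-\mathbf 1\{y_1=\dots=y_j\in\mathcal U\}\big)^2 .$$

Like Eq. (5) of Deng et al., this loss is defined through true class co-membership. Let $p_h$ have the same law of $z$ as $p$ and posterior $h$. Each term is a least-squares problem solved by $h=\eta$, so $h$ minimizes $L_m$ if and only if $p_h\sim_m p$.

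**The decoder.** A minimizer need not be the true posterior. Two of its clusters may therefore compete for one true class, and the matching will credit only one of them. We guard against this by merging clusters when doing so costs little.

For a small absolute constant $\beta\in(0,1)$, fixed in Lemma B.2, put

$$\varepsilon=m^{-3},\qquad \Lambda=\log\frac1\varepsilon,\qquad \sigma=\frac{\beta m^3}{\Lambda},\qquad \lambda=\frac6\sigma,\qquad \kappa=\frac{16\Lambda}{\sigma}=\Theta\!\left(\frac{\log^2m}{m^3}\right).$$

Given a model $p'$ and a rule $g$, define for $c,v\in\mathcal U$

$$s_c=\Pr\nolimits_\nu(g=c),\qquad X_{cv}=\mathbb E_\nu[\bar\eta'_v\mid g=c],\qquad \pi_v=\mathbb E_\nu[\bar\eta'_v].$$

Let $\psi$ be the logarithm clipped to $[-\Lambda,\Lambda]$, with $\psi(\infty)=\Lambda$, and set

$$\Phi(g)=\sum_{c:\,s_c>0}s_c\big(X_{cc}+\lambda\,\psi(s_c/\pi_c)\big).$$

The procedure $\mathrm{Merge}(g_0,p')$ has two steps:

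1. Rename the new outputs of $g_0$ so that the identity is its best matching under $p'$.
2. While this can strictly increase $\Phi$, give one or more nonempty new clusters the label of another nonempty new cluster.

It stops after at most $k-1$ merges.

**Theorem 4.1** (Transfer). *Let $m$ exceed an absolute constant, let $p'\sim_m p$, and let $g=\mathrm{Merge}(g_0,p')$ for any rule $g_0$. Then*

$$\mathrm{Old}_p(g)=\mathrm{Old}_{p'}(g_0),\qquad \mathrm{New}_p(g)\ge\mathrm{New}_{p'}(g_0)-7\kappa .$$

Our method takes any minimizer $h$ of $L_m$, chooses an optimal rule $g_0$ for $p_h$, and outputs $\mathrm{Merge}(g_0,p_h)$. The decoder uses only $h$ and the unlabeled distribution.

## 5. Conclusions

Comparing $m$ nodes at a time costs $\Theta(\log^2m/m^3)$ in HRScore when there are many new classes, and costs nothing when there are at most $m$. For $m<k<6m$, our bounds differ by a factor of $\log^2m$. The upper bounds concern exact population minimizers over all classifiers. We have not optimized constants or studied sample complexity and training.

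# Appendix

## A. Related Work

**Category discovery.** Sun et al. (2023) and Deng et al. (2025) study how old classes affect particular objectives. We study the gap between the evaluation metric and all objectives of a given order. Counting the observations a loss uses follows the viewpoint of Casalaina-Martin et al. (2017).

**Pairwise supervision.** Breuel (2007) studied reconstructing posteriors from pair probabilities, and Hsu et al. (2019) trained multiclass models by fitting them. Our $L_m$ extends that idea to larger groups. Bao et al. (2022) proved an excess-risk bound for two classes and noted the lack of a multiclass guarantee. Nguyen et al. (2023) proved multiclass identifiability under anchor or sufficient-scattering conditions. The table in Sec. 3.2 is a known example of nonunique nonnegative factorization (Laurberg et al., 2008).

**Grouped samples and moments.** For balanced classes, $M_j$ describes groups of $j$ samples from one mixture component. Besides the bound $2k-1$, Vandermeulen & Scott (2019) show that triples identify linearly independent components. On an interval, $m$ moments determine a probability measure to Wasserstein distance $O(1/m)$ (Kong & Valiant, 2017). Proposition 3.2 rests on two classical tools, Newton's identities and equally spaced quadrature.

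**Current Limitations.** These results do not bound multiclass matching accuracy for unidentifiable models at a rate independent of $k$. To our knowledge, the transfer theorem, the tight rate and the critical margins are new.

## B. Some Proof Auxiliaries

Throughout, "large $m$" means larger than an absolute constant. We use $e^{-\sigma\kappa}=\varepsilon^{16}$, $\varepsilon\le\kappa$, $2\lambda\Lambda\le\kappa$ and $\kappa m^2\to0$.

If $p\sim_m p'$, the two distributions share $\nu$. Dividing $M_j$ by $\prod_iM_1(z_i)$ gives

$$\sum_u\prod_{i\le j}\bar\eta_u(z_i)=\sum_u\prod_{i\le j}\bar\eta'_u(z_i),\qquad j\le m. \tag{1}$$

This is a polynomial identity in the vectors $(\bar\eta(z_i),\bar\eta'(z_i))$, so it extends by continuity to the support of their law. After discarding a null set, (1) holds for all tuples, including those with repeated points. By multilinearity, it also holds when each posterior is replaced by an average or linear combination over points.

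**Theorem B.1** (Known polynomial inequalities).

(a) (Sachdeva & Vishnoi, 2014, Theorem 4.1.) *For $b\ge\log(1/\delta)\ge1$, some polynomial of degree $O(\sqrt{b\log(1/\delta)})$ is within $\delta$ of $e^{-t}$ on $[0,b]$.*

(b) (Chebyshev.) *A polynomial of degree $D$ bounded by 1 on $[-1,1]$ is bounded by $(2|t|)^D$ for $|t|\ge1$.*

(c) (Remez inequality; Borwein & Erdélyi, 1995, Theorem 5.1.2.) *A real trigonometric polynomial of degree $m$ bounded by 1 outside a set of measure $s\le\pi/2$ on the circle is bounded by $e^{4ms}$ everywhere.*

The next lemma combines approximation on an interval with roots at outlying points, a device familiar from conjugate gradients (Axelsson & Lindskog, 1986).

**Lemma B.2.** *For a suitable $\beta$ and all large $m$, the following holds. Let $x\in[\kappa,1]$, and let $S\subset[0,1]$ be finite with $\sum_{t\in S}t\le2$. Then some polynomial $r$ of degree at most $m/3$ satisfies $r(x)=1$ and*

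$$|r(t)|\le8\max\{e^{\sigma(t-x)},\varepsilon^{16}\}\qquad\text{for all }t\in S\cap[0,x+\kappa].$$

*Proof.* Let $B=mx$. Fix $B_0\ge2$ such that $5B^{-1/2}\log(4B^2)\le1/20$ whenever $B\ge B_0$. Put $w=x$ if $B\le B_0$, and $w=x/B^2=1/(m^2x)$ otherwise. In both cases $w\ge\kappa$.

Apply Theorem B.1(a) with $b=\sigma(w+\kappa)$ and $\delta=\varepsilon^{32}$. Substitute $\sigma(x+\kappa-t)$ and multiply by $\varepsilon^{-16}$. This gives a polynomial $r_0$ with

$$|r_0(t)-e^{\sigma(t-x)}|\le\varepsilon^{16}\ \text{ on }[x-w,x+\kappa],\qquad D:=\deg r_0=O\big(m\sqrt{\beta mw}\big).$$

Choose $\beta$ so that $D\le m/3$ in the first case and $D\le m/\sqrt B$ in the second. Since $r_0(x)\ge1/2$, the polynomial $r=r_0/r_0(x)$ settles the first case.

In the second case, let $t_1,\dots,t_j$ be the points of $S\cap[x/2,x-w)$, so that $j\le4/x=4m/B$. Set

$$r=\frac{r_0\,Q}{r_0(x)},\qquad Q(t)=(t/x)^{\lfloor m/4\rfloor}\prod_{i\le j}\frac{t-t_i}{x-t_i}.$$

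Then $r(x)=1$, $r(t_i)=0$, and $\deg r\le m/4+5m/\sqrt B\le m/3$. On $[x-w,x+\kappa]$,

$$0\le Q\le\exp\big(\kappa(m/x+j/w)\big)\le e^{5\kappa m^2}\le2,$$

which gives the required bound there. On $[0,x/2)$, Theorem B.1(b) gives $|r_0|\le2\varepsilon^{-16}(4B^2)^D$, while $|Q|\le2^{-\lfloor m/4\rfloor}B^{2j}$. Hence $|r|\le8\varepsilon^{-16}e^{m/20}2^{-m/4}\le\varepsilon^{16}$. ∎

**Corollary B.3.** *For large $m$, probability vectors $a,a'$ with equal power sums up to degree $m$ satisfy $|\max a-\max a'|\le\kappa$.*

*Proof.* Suppose $x=\max a>\max a'+\kappa$. Take $r$ from Lemma B.2, with $S$ the set of entries of $a'$. Then

$$\kappa<x\le\sum_ua_ur(a_u)^2=\sum_ua'_ur(a'_u)^2\le64\varepsilon^{32},$$

a contradiction. ∎

## C. Proofs of the Upper Bounds

### C.1. Proof of Theorem 4.1

Merging leaves old predictions unchanged, and $p,p'$ share their old posteriors. This proves the first claim.

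Below, $s,X,\pi$ refer to the final rule $g$ and the model $p'$. Let $Y_{cv}=\mathbb E_\nu[\bar\eta_v\mid g=c]$ be the true counterpart of $X$. The rows of $X$ and $Y$ are probability vectors, and

$$\sum_cs_cX_{cv}\le\pi_v. \tag{2}$$

**Step 1: Discard negligible clusters.** Let

$$A=\{c:\ s_c>0,\ s_c\ge\varepsilon\pi_c,\ X_{cc}\ge2\kappa\}.$$

Because $\Phi$ never decreases, merging lowers $\sum_cs_cX_{cc}$ by at most $2\lambda\Lambda\le\kappa$ in total. Clusters outside $A$ contribute at most $\varepsilon+2\kappa$. Therefore

$$\sum_{c\in A}s_cX_{cc}\ge\mathrm{New}_{p'}(g_0)-4\kappa. \tag{3}$$

For $c\in A$, (2) shows that $\rho_c:=\log(s_c/\pi_c)$ lies in $[-\Lambda,\Lambda]$.

**Step 2: Bound the competition for each label.** For $v\in A$, define

$$J_v=\{c\in A\setminus\{v\}:X_{cv}>X_{cc}-\kappa\},\qquad \gamma_{cv}=\frac{X_{cc}-X_{cv}}\lambda+\rho_c-\rho_v .$$

Take a nonempty $J\subseteq J_v$ of total mass $s_J$. Every $c\in J\cup\{v\}$ has $X_{cv}\ge\varepsilon$, so (2) gives $(s_v+s_J)/\pi_v\le1/\varepsilon$. Thus no clipping occurs if $J$ is merged into $v$. This merge does not increase $\Phi$, which means

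$$\sum_{c\in J}s_c\gamma_{cv}\ \ge\ (s_v+s_J)\log\Big(1+\frac{s_J}{s_v}\Big)\ \ge\ s_J\max\Big\{1,\log\frac{s_J}{s_v}\Big\}.$$

Singletons give $\gamma_{cv}\ge1$, and hence $X_{cv}\le X_{cc}+\kappa$. Taking $J=\{c\in J_v:\gamma_{cv}\le t\}$ gives $s_J\le s_ve^t$. It follows that

$$\sum_{c\in J_v}s_ce^{-6\gamma_{cv}}\le\int_1^\infty6e^{-6t}s_ve^t\,dt\le\frac{s_v}{64}. \tag{4}$$

**Step 3: Build two matrices with the same Gram matrix.** For $c\in A$, take $r_c$ from Lemma B.2 with $x=X_{cc}$ and $S$ the set of entries in row $c$ of $X$ and $Y$. Put $q_c(t)=t\,r_c(t)/X_{cc}$, and define $A\times\mathcal U$ matrices

$$U_{cv}=q_c(X_{cv}),\qquad V_{cv}=q_c(Y_{cv}).$$

Since $\deg q_c\le m/2$, averaging (1) over clusters gives

$$UU^\top=VV^\top. \tag{5}$$

We have $U_{cc}=1$. Lemma B.2 also yields

$$|q_c(t)|\le4\varepsilon^{15}t\quad\text{for entries }t\le X_{cc}-\kappa\text{ in row }c\text{ of }X\text{ or }Y, \tag{6}$$

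$$|U_{cv}|\le16e^{\sigma(X_{cv}-X_{cc})}=16e^{6(\rho_c-\rho_v-\gamma_{cv})}\quad\text{for }c\in J_v. \tag{7}$$

Let $\omega_c=s_ce^{-6\rho_c}$. Then $\omega_c\le\varepsilon^{-6}s_c$ and $\pi_v\le\varepsilon^{-5}\omega_v$. Use (4) and (7) on $J_v$, and (2) and (6) elsewhere. For each $v\in A$,

$$\sum_{c\in A\setminus\{v\}}\omega_c|U_{cv}|\le\frac{\omega_v}4+4\varepsilon^9\pi_v\le\frac{\omega_v}2 .$$

So for every $I\subseteq A$, the square submatrix $U_{II}$ is within $1/2$ of the identity as an operator on $\ell_1(\omega)$. Its inverse has norm at most 2 on that space.

**Step 4: Derive an approximate Hall condition.** Join a cluster $c\in A$ to a true class $v$ when $Y_{cv}>X_{cc}-\kappa$. Let $N(I)$ denote the neighbors of $I$ in this bipartite graph.

Suppose the masses $s_c$, $c\in I$, are within a factor $1/\varepsilon$ of each other. Their weights $\omega_c$ are then within a factor $\varepsilon^{-13}$. Each column of $U_{II}^{-1}$ therefore has ordinary $\ell_1$ norm at most $2\varepsilon^{-13}$, so

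$$\|U_{II}^{-1}\|_F\le2\varepsilon^{-13}\sqrt{|I|}.$$

Write $U_I,V_I$ for the rows indexed by $I$. Let $\Pi$ project $\mathbb R^I$ onto the orthogonal complement of the columns of $V_I$ indexed by $N(I)$. By (6), the other columns have $\ell_1$ norm at most $4\varepsilon^{15}$ in each row. Using (5),

$$\|\Pi U_{II}\|_F\le\|\Pi U_I\|_F=\|\Pi V_I\|_F\le4\varepsilon^{15}\sqrt{|I|}.$$

Cauchy–Schwarz now gives

$$|I|-|N(I)|\le\operatorname{tr}\Pi=\operatorname{tr}(\Pi U_{II}U_{II}^{-1})\le8\varepsilon^2|I|\le\varepsilon|I|. \tag{8}$$

**Step 5: Match across all mass scales.** Let $A_t=\{c\in A:s_c\ge t\}$. For any $I\subseteq A_t$, applying (8) to $I\setminus A_{t/\varepsilon}$ gives

$$|I|-|N(I)|\le|A_{t/\varepsilon}|+\varepsilon|A_t|.$$

By the deficiency form of Hall's theorem, a maximum matching of $A_t$ misses at most this many clusters.

Process the clusters in decreasing order of mass, using an augmenting path whenever one exists. Matched clusters stay matched, so the resulting matching is maximum on every $A_t$ at once. Its unmatched mass is at most

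$$\int_0^\infty\big(|A_{t/\varepsilon}|+\varepsilon|A_t|\big)\,dt=2\varepsilon\sum_{c\in A}s_c\le2\varepsilon .$$

Extend the matching to a permutation of $\mathcal U$. By (3),

$$\mathrm{New}_p(g)\ge\sum_{c\in A}s_c(X_{cc}-\kappa)-2\varepsilon\ge\mathrm{New}_{p'}(g_0)-7\kappa .\qquad∎$$

### C.2. Proof of the Upper Bound in Theorem 3.1

Bounded $m$ is absorbed by the constant, so let $m$ be large. The harmonic mean is nondecreasing and 2-Lipschitz in each argument. By Theorem 4.1, the output $g$ of our method satisfies

$$\mathrm{HR}_p(g)\ge\max\mathrm{HR}_{p_h}-14\kappa.$$

Exchanging $p$ and $p_h$ in Theorem 4.1 gives $\max\mathrm{HR}_{p_h}\ge\max\mathrm{HR}_p-14\kappa$. The regret is at most $28\kappa$. ∎

### C.3. Proof of Proposition 3.2 for $m\ge k$

Let $p'\sim_m p$. Choose a finite linear combination $\varphi$ of point evaluations that separates the distinct functions among the $\bar\eta_u$ and $\bar\eta'_u$. By (1), the lists $(\varphi(\bar\eta_u))_u$ and $(\varphi(\bar\eta'_u))_u$ have equal power sums up to degree $k$. Newton's identities make them equal as multisets.

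Thus $p'$ is $p$ with its new classes renamed. For any minimizer $h$ of $L_m$, an optimal rule for $p_h$ is therefore optimal for $p$. ∎

## D. Proofs of the Lower Bounds

### D.1. A Two-Distribution Reduction

A *block of size $n$ and margin $\Delta$* is a finite set of equally likely points with two posteriors $\eta^+,\eta^-$ on $n$ labels, such that:

- both have uniform class priors and margin $\Delta$;
- they have the same $M_1,\dots,M_m$;
- each nonempty Bayes cell of $\eta^+$ consists of two points whose Bayes labels under $\eta^-$ differ.

**Lemma D.1.** *If blocks of margin $\Delta$ have sizes summing to $\phi k\le k$, then $R(m,k)\ge\phi\Delta/8$ and $\Delta^*(m,k)\ge\Delta$.*

*Proof.* Put the blocks on disjoint sets of points and new labels. Give every remaining class, old or new, its own point, and make all classes equally likely. This defines $p^+\sim_m p^-$, with margin $\Delta$ and different Bayes partitions.

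Fix a rule and its best matching under each distribution. Consider a Bayes cell $\{z,z'\}$ of $\eta^+$. Exactly one output is matched to its Bayes label under $p^+$. Under $p^-$, that output is matched to the Bayes label of at most one of $z,z'$. At the other point, every output loses at least $\Delta$ under $p^+$ or under $p^-$.

The two shortfalls in New RACC therefore sum to at least $\phi\Delta/2$. The optimal rules have Old RACC 1, and $t\mapsto2t/(1+t)$ has slope at least $1/2$ on $[0,1]$. So the two regrets sum to at least $\phi\Delta/4$. An order-$m$ method has the same output law on $p^+$ and $p^-$, which proves the claim. ∎

### D.2. Proof of Proposition 3.2 for $m<k$

For $n>m$, points $z\in\mathbb Z_{2n}$ and labels $u\in\mathbb Z_n$, let

$$\eta_u^\pm(z)=\frac1n\left(1+\frac{\cos\big(\frac\pi n(z-2u\pm\frac12)\big)}{\cos\frac\pi{2n}}\right). \tag{9}$$

The angles are odd multiples of $\pi/(2n)$, so the entries are nonnegative. Summing over $u$, or over $z$, shows that these are posteriors with uniform priors.

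Each $M_j$ is a sum of a trigonometric polynomial of degree at most $j<n$ over $n$ equally spaced angles. Such a sum does not depend on the offset, so the two models have the same $M_j$.

The Bayes cells are $\{2u-1,2u\}$ for $\eta^+$ and $\{2u,2u+1\}$ for $\eta^-$. The margin is

$$\frac{\cos\frac\pi{2n}-\cos\frac{3\pi}{2n}}{n\cos\frac\pi{2n}}=\frac4n\sin^2\frac\pi{2n}\ge\frac4{n^3}.$$

Every $k>m$ is a sum of integers in $[m+1,2m+1]$. Apply Lemma D.1 with $\phi=1$. ∎

### D.3. Proof of the Lower Bound in Theorem 3.1

Proposition 3.2 covers bounded $m$. To gain the logarithms, we open a gap of width about $(\log m)/m$ between the angles while keeping only $O(m)$ of them. Let $\mathcal T_m$ be the real trigonometric polynomials of degree at most $m$. Put $\delta=(\log m)/(100m)$ and $K=(-2\delta,2\delta)$.

**Lemma D.2.** *For large $m$, there are multisets $\Theta^\pm$ on the circle, of equal size at most $3m$, such that $\sum_{\Theta^+}T=\sum_{\Theta^-}T$ for all $T\in\mathcal T_m$. Counting multiplicity, $\Theta^+\cap K=\{0\}$ and $\Theta^-\cap K=\{-\delta,\delta\}$.*

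*Proof.* We construct an integer-valued step function orthogonal to $\mathcal T_m$ and use its jumps.

**Step 1: A real-valued solution.** Let $J$ be the complement of $K$, and let $f$ be the indicator of $(-2\delta,-\delta)\cup(0,\delta)$. Since $\int_JPT$ is an inner product on $\mathcal T_m$, there is $P\in\mathcal T_m$ with

$$\int_JPT=-\int_KfT\qquad\text{for all }T\in\mathcal T_m.$$

Let $H=\|P\|_{L^2(J)}$. Then $|P|\le\sqrt m\,H$ outside a set of measure $4\delta+1/m$. Theorem B.1(c) gives $\|P\|_\infty\le e^4m^{0.66}H$, and taking $T=P$ gives $H^2\le2\delta\|P\|_\infty$. Hence

$$H=O(m^{-0.34}\log m),\qquad \|P\|_\infty=O(m^{0.32}\log m).$$

It follows that $\|P\|_2^2\le H^2+4\delta\|P\|_\infty^2=o(1)$. By Cauchy–Schwarz and Parseval, $\int|P'|\le\sqrt{2\pi}\,m\|P\|_2=o(m)$.

**Step 2: Exact rounding.** Averaged over $a\in[0,1)$, the number of solutions of $P+a\in\mathbb Z$ is $\int|P'|$. So for some $a$, the step function $\lfloor P+a\rfloor$ has $o(m)$ unit jumps. The function

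$$\xi=\tfrac12\big(P-\lfloor P+a\rfloor+1\big)$$

takes values in $[0,1]$. We replace it by an indicator, using Markov's classical argument (Krein & Nudelman, 1977).

Integrate functions $J\to[0,1]$ against a basis of $\mathcal T_m$ and against $\cos((m+1)\theta)$. The resulting vectors form a compact convex set. Among those sharing the $\mathcal T_m$ coordinates of $\xi$, maximize the last coordinate, and let $\xi^*$ attain the maximum.

This vector is a boundary point. Thus $\xi^*$ maximizes $\int_J\xi^*T^*$ for some nonzero $T^*\in\mathcal T_{m+1}$. Therefore $\xi^*=\mathbf 1\{T^*>0\}$ almost everywhere, and it has at most $2m+2$ jumps.

**Step 3: Read off the angles.** Define $F=f$ on $K$ and $F=\lfloor P+a\rfloor-1+2\xi^*$ on $J$. This integer-valued step function is orthogonal to $\mathcal T_m$. Its total variation, including the jumps at the ends of $K$, is at most

$$2(2m+2)+o(m)+O(1+\|P\|_\infty)\le6m.$$

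Let $\Theta^+$ and $\Theta^-$ list its upward and downward jumps with multiplicity. They have equal size, at most $3m$, and meet $K$ as required. Integration by parts gives $\sum_{\Theta^+}T-\sum_{\Theta^-}T=-\int FT'=0$. ∎

To finish the lower bound, take the $n\le6m$ labels $(\theta,e)\in\Theta^\pm\times\{-1,1\}$ and the four points $(\zeta,e')\in\{-\delta/2,\delta/2\}\times\{-1,1\}$. Set

$$\eta^\pm_{(\theta,e)}(\zeta,e')=\frac1n\left(1+ee'\,\frac{1+\cos(\theta-\zeta)}2\right).$$

Summing over $e$, or over $e'$, shows that these are posteriors with uniform priors. Lemma D.2 makes $M_1,\dots,M_m$ agree.

The Bayes label has $e=e'$ and the angle $\theta$ nearest to $\zeta$. That angle is at distance $\delta/2$, and all others are at distance at least $3\delta/2$. The points $(\pm\delta/2,e')$ thus share a Bayes label under $\eta^+$ and have different ones under $\eta^-$. The margin is at least

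$$\frac{\cos(\delta/2)-\cos(3\delta/2)}{2n}=\Omega\!\left(\frac{\log^2m}{m^3}\right).$$

For $k\ge6m$, use $\lfloor k/n\rfloor$ copies of this block, so that $\phi\ge1/2$, and apply Lemma D.1. ∎

## E. Proof of Theorem 3.5

The lower bounds follow from Lemma D.1 and the blocks in Appendices D.2 and D.3. For $m=2$, use (9) with $n=3$, which has margin $1/3$.

For the upper bounds, let $p\sim_m p'$ both have margin $\Delta$. Fix two points and write $a,b$ for their new-class posteriors.

**General order.** We may assume $m$ is large. The quantity $\max a+\max b-\max(a+b)$ is 0 if the points share a Bayes label, and at least $\Delta$ otherwise. Apply (1) and Corollary B.3 to $a$, $b$ and $(a+b)/2$. The quantity changes by at most $4\kappa$ between $p$ and $p'$, so $\Delta^*(m,k)\le4\kappa$.

**Pairs.** Let $\Delta>1/3$. We claim that the points share a Bayes label if and only if

$$16\langle a,b\rangle\ge(3\|a\|^2+1)(3\|b\|^2+1). \tag{10}$$

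By (1), this test has the same outcome under $p$ and $p'$, so the claim completes the proof.

With $x=\max a$, the margin gives

$$\|a\|^2\le x^2+(x-\tfrac13)(1-x)=\tfrac13(4x-1).$$

Thus $4\max a\ge3\|a\|^2+1$, and likewise for $b$. If the labels agree, then $\langle a,b\rangle\ge\max a\cdot\max b$, and (10) follows.

If the labels differ, exchanging the two corresponding coordinates of $b$ raises the inner product by at least $\Delta^2$. Put $t=\|a\|\|b\|$. Cauchy–Schwarz gives $\langle a,b\rangle\le t-\Delta^2<t-1/9$. Hence

$$16\langle a,b\rangle<16t-\tfrac{16}9=(3t+1)^2-(3t-\tfrac53)^2\le(3\|a\|^2+1)(3\|b\|^2+1),$$

so (10) fails. ∎
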